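# Conditioning, Curvature, and Acceleration: The Complexity of Over-parameterized Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent fits an over-parameterized model at a rate governed by the condition number $\kappa$ of its tangent kernel. For linear models, momentum replaces $\kappa$ by $\sqrt\kappa$. We determine how much of this gain survives for nonlinear models, in terms of a scale-free measure $h$ of their nonlinearity. Our contributions are:

- We show that the minimax number of queries needed to shrink the residual by a factor $\varepsilon$ is, up to absolute constants,
$$\sqrt\kappa\,\log\frac1\varepsilon+\kappa\log\Big(1+\min\Big\{\sqrt{h/\kappa},\,1/\varepsilon\Big\}\Big)$$
for all $\kappa\ge2$, $h\in[0,\infty]$ and $\varepsilon\le1/2$. The upper bound uses only values and gradients of the loss. The lower bound covers randomized algorithms that see the residual vector and both kinds of Jacobian–vector product.
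- We deduce that no accelerated rate holds in terms of $\kappa$ alone. This gives a negative answer to a question raised by Liu, Zhu and Belkin.
- For algorithms that see the whole Jacobian, we determine the complexity up to constants and an additive $\log\log(1/\varepsilon)$ term.

## 1 Introduction

Fitting a model with $d$ parameters exactly to $m\le d$ labels means solving a system $c(x)=0$, where $c:\mathbb R^d\to\mathbb R^m$ lists the residuals. This is usually done by minimizing the non-convex loss $F=\frac12\|c\|^2$. A standard explanation for its success uses the *tangent kernel* $JJ^\top$, where $J$ is the Jacobian of $c$. Suppose the kernel's eigenvalues stay in $[\mu,L]$ and the loss is $L$-smooth. Then gradient descent needs $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa=L/\mu$ (Oymak and Soltanolkotabi, 2019; Liu et al., 2022).

**Acceleration:** For linear systems the optimal rate is $\sqrt\kappa\log(1/\varepsilon)$. Liu et al. (2022) close with the expectation that accelerated methods also improve the dependence on the condition number for nonlinear systems. Such results are known for sufficiently wide networks (Wang et al., 2021; Liao and Kyrillidis, 2024) and near a solution (Kassing and Weissmann, 2024). In both cases the model is almost linear on the relevant region.

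Departure from linearity is classically measured by the Newton–Kantorovich number $h=M\|c(0)\|/\mu$, where $M$ is the Lipschitz constant of $J$. A similar ratio defines lazy training (Chizat et al., 2019). Gauss–Newton methods need $O(h+\log\log(1/\varepsilon))$ full Jacobians (Nesterov, 2007; Polyak and Tremba, 2020), and Marumo et al. (2022) give upper bounds that count Jacobian–vector products. We know of no matching lower bounds.

**Known Lower Bounds:** The loss of a well-conditioned system satisfies the Polyak–Łojasiewicz (PL) inequality. Yue et al. (2023) proved that deterministic first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ gradients on PL functions, and conjectured the same for randomized methods. Masiha et al. (2026) prove the variance term for noisy gradients, and note that their result does not give this logarithmic term. Ou and Wang (2026) study heavy-tailed noise.

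Lower bounds for the PL class do not decide our question, for three reasons. That class is larger than ours. A training algorithm sees more than the loss, since automatic differentiation supplies $c(x)$, $J(x)u$ and $J(x)^\top w$. Finally, those bounds say nothing about the role of $h$.

**Outline:** Section 2 defines the problem and Section 3 proves the upper bound. Section 4 constructs three families of hard systems and combines them in our main result, Theorem 8. The principal new results are the two nonlinear lower bounds:

- a bound of order $\sqrt{\kappa h}$ for $h\le\kappa$, which describes the whole passage from $\sqrt\kappa$ to $\kappa$ (Proposition 6);
- a bound of order $\kappa$ for each halving of the residual when $h$ is larger (Proposition 7).

Section 5 concludes. Two auxiliary proofs are in the appendix.

## 2 Preliminaries and Background

### 2.1 Notation

Vectors carry the Euclidean norm and matrices the operator norm. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A *smooth* function is infinitely differentiable. Throughout, $\kappa\ge2$, $h\in[0,\infty]$ and $0<\varepsilon\le1/2$.

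### 2.2 Uniformly Conditioned Systems

We consider continuously differentiable maps $c:\mathbb R^d\to\mathbb R^m$ such that

1. $\mu I\preceq J(x)J(x)^\top\preceq LI$ for all $x$;
2. the gradient $\nabla F=J^\top c$ is $L$-Lipschitz;
3. $J$ is $M$-Lipschitz (no restriction if $M=\infty$).

The numbers $L/\mu$ and $M\|c(0)\|/\mu$ are unchanged when $c(x)$ is replaced by $a\,c(bx)$ with $a,b>0$. We may therefore normalize $\mu=\|c(0)\|=1$. Let $\mathcal S(\kappa,h)$ be the class of normalized systems, in all dimensions, that satisfy these conditions with $L=\kappa$ and $M=h$. The class grows with both parameters. Each of its members satisfies the PL inequality
$$\|\nabla F\|^2=c^\top JJ^\top c\ge2F.\tag{1}$$

### 2.3 Oracles and Query Complexity

We compare three kinds of access to a system:

- the *loss oracle* maps $x$ to $(F(x),\nabla F(x))$;
- the *product oracle* maps $(x,u,w)$ to $(c(x),J(x)u,J(x)^\top w)$;
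- the *Jacobian oracle* maps $x$ to $(c(x),J(x))$.

An algorithm chooses its queries and its output $\hat x$ as measurable functions of earlier answers and a random seed. Queries may have any norm, and answers are exact.

Let $Q_{\rm loss}(\kappa,h,\varepsilon)$ be the least $T$ with the following property. In all dimensions, some algorithm making $T$ loss queries achieves $\|c(\hat x)\|\le\varepsilon$ with probability at least $1/2$ for every $c\in\mathcal S(\kappa,h)$. Define $Q_{\rm prod}$ and $Q_{\rm Jac}$ likewise. Then
$$1\le Q_{\rm Jac}\le Q_{\rm prod}\le2Q_{\rm loss}.\tag{2}$$
The first inequality follows from the systems $c(x)=x-b$ with an unknown unit vector $b$. The others follow by simulation.

## 3 Accelerating Optimization for Mildly Nonlinear Systems

At a point with residual norm $\rho$, the negative curvature of $F$ is at most $h\rho$. We add a proximal term of this size and apply the method of Nesterov (2004), following the scheme of Carmon et al. (2018) and Paquette et al. (2018). The one additional task is to keep the inner iterates where the residual is small.

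**Algorithm 1.** Start at $x=0$. While $\rho:=\sqrt{2F(x)}>\varepsilon$, set $\lambda=1+5h\rho$ and make one pass:

- If $\lambda>\kappa$, replace $x$ by $x-\nabla F(x)/\kappa$.
- Otherwise let $\varphi(z)=F(z)+\lambda\|z-x\|^2$, $\ell=\kappa+2\lambda$ and $\alpha=\sqrt{\lambda/\ell}$. From $z_0=w_0=x$, run $K=\lceil2/\alpha\rceil$ steps of
$$y_k=\frac{z_k+\alpha w_k}{1+\alpha},\qquad z_{k+1}=y_k-\frac{\nabla\varphi(y_k)}{\ell},\qquad w_{k+1}=(1-\alpha)w_k+\alpha y_k-\frac\alpha\lambda\nabla\varphi(y_k),$$
and replace $x$ by $z_K$.

**Lemma 1.** *Let $\bar\lambda=\min\{\lambda,\kappa\}$. One pass uses $O(\sqrt{\kappa/\bar\lambda})$ loss queries and multiplies $F$ by at most $1-1/(14\bar\lambda)$.*

*Proof.* The query count is immediate. By (1), a gradient step multiplies $F$ by at most $1-1/\kappa$. Now let $\lambda\le\kappa$. For all $y,z$,
$$F(z)\ge F(y)+\langle c(y),c(z)-c(y)\rangle\ge F(y)+\langle\nabla F(y),z-y\rangle-\tfrac h2\|c(y)\|\|z-y\|^2.$$
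Thus, whenever $\|c(y)\|\le5\rho$,
$$\varphi(z)\ge\varphi(y)+\langle\nabla\varphi(y),z-y\rangle+\tfrac\lambda2\|z-y\|^2\quad\text{for all }z.\tag{3}$$

Let $z^*$ minimize $\varphi$, and put $\Delta=\varphi(x)-\varphi(z^*)\le\rho^2/2$. Since $\|c(z^*)\|\le\rho$, inequality (3) gives $\frac\lambda2\|x-z^*\|^2\le\Delta$. So the potential
$$E_k=\varphi(z_k)-\varphi(z^*)+\tfrac\lambda2\|w_k-z^*\|^2$$
satisfies $E_0\le2\Delta$.

Suppose $E_k\le2\Delta$. Then $\varphi(z_k)\le\rho^2$, so $\|c(z_k)\|\le\sqrt2\rho$ and $\|z_k-x\|\le\rho/\sqrt\lambda$. Also $\|w_k-z^*\|\le\rho\sqrt{2/\lambda}$ and $\|z^*-x\|\le\rho/\sqrt{2\lambda}$. Hence
$$\|y_k-z_k\|\le\alpha\|w_k-z_k\|\le3.2\rho/\sqrt\ell.$$
As $c$ is $\sqrt\kappa$-Lipschitz, $\|c(y_k)\|\le5\rho$, and (3) applies at $y_k$.

Write $g=\nabla\varphi(y_k)$ and $\bar w=(1-\alpha)w_k+\alpha y_k$. Since $\nabla\varphi$ is $\ell$-Lipschitz and $\alpha^2/\lambda=1/\ell$,
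$$\varphi(z_{k+1})\le\varphi(y_k)-\frac{\|g\|^2}{2\ell},$$
$$\frac\lambda2\|w_{k+1}-z^*\|^2\le\frac{(1-\alpha)\lambda}2\|w_k-z^*\|^2+\frac{\alpha\lambda}2\|y_k-z^*\|^2-\alpha\langle g,\bar w-z^*\rangle+\frac{\|g\|^2}{2\ell}.$$
Add these, and bound $\varphi(y_k)$ by (3) at $z=z_k$ and $z=z^*$ with weights $1-\alpha$ and $\alpha$. This gives
$$E_{k+1}\le(1-\alpha)E_k+(1-\alpha)\langle g,(1+\alpha)y_k-z_k-\alpha w_k\rangle=(1-\alpha)E_k.$$
By induction $E_K\le\Delta/2$, so $F(z_K)\le F(x)-\Delta/2$.

Finally, $\nabla F(z^*)=2\lambda(x-z^*)$, and (1) gives $F(z^*)\le2\lambda^2\|x-z^*\|^2\le4\lambda\Delta$. Therefore
$$F(x)=F(z^*)+\lambda\|x-z^*\|^2+\Delta\le7\lambda\Delta.\qquad\square$$

**Theorem 2.** *Algorithm 1 stops after $O(\Lambda)$ loss queries, where*
$$\Lambda=\sqrt\kappa\log(1/\varepsilon)+\kappa\log\big(1+\min\{\sqrt{h/\kappa},1/\varepsilon\}\big).$$

*Proof.* While $2^{-j-1}<\rho\le2^{-j}$, we have $\bar\lambda\asymp\lambda_j:=\min\{\kappa,1+2^{-j}h\}$. By Lemma 1 this lasts $O(\lambda_j)$ passes. Their total cost is at most a constant times
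$$\sqrt{\kappa\lambda_j}\le\sqrt\kappa+\kappa\min\{1,2^{-j/2}\sqrt{h/\kappa}\}.$$
For $q\in\{2^{-1/2},2^{-1}\}$ and $t\in[0,\infty]$, summing a geometric series gives
$$\sum_{0\le j<\log_2(1/\varepsilon)}\min\{1,q^jt\}\lesssim\log(1+\min\{t,1/\varepsilon\}).\tag{4}$$
The theorem follows. $\square$

## 4 Hardness of the Nonlinear Least Squares Problem

Our hard systems disclose one direction per query. Chains of this type, hidden by a random rotation, were developed by Woodworth and Srebro (2017) and Carmon et al. (2020). Their argument needs the oracle to ignore small correlations with hidden directions, which an exact matrix–vector product does not do. We first give a version that permits such products. It is related to the block Krylov reduction of Chewi et al. (2023).

### 4.1 Hidden Frames

Fix integers $s,t_0,T\ge0$ and $n\ge1$, and let $0<\delta\le1$. Parameters are vectors $x=(x_0,\dots,x_s)$ with blocks in $\mathbb R^D$. Draw independent uniformly distributed orthogonal $D\times D$ matrices $W_0,\dots,W_s$, called the *frames*, and put $U_k=W_kW_{k-1}^\top$.

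For $1\le i\le n$ and $0\le k\le s$, let $v_{i,k}$ have $W_ke_i$ in block $k$ and zeros elsewhere, where $e_i$ is the $i$th standard basis vector. List these orthonormal vectors as $v_1,v_2,\dots$ in the order
$$v_{1,0},\dots,v_{1,s},\ v_{2,0},\dots,v_{2,s},\ \dots,\ v_{n,s}.$$
A point $x$ is *$j$-blind* if $|\langle v_l,x\rangle|\le\delta\|x\|$ for every $l\ge j$.

Call a system built from the frames *sequential* if the following holds for $t_0<j\le t_0+T$. The answer to any query at a $j$-blind point is a fixed measurable function of

- the query and the vectors $v_l$ with $l\le j$, and
- at most $3s$ prescribed *transports* $U_kz$ or $U_k^\top z$, where $z$ is a block of the query.

**Lemma 3.** *Let $D$ be sufficiently large in terms of $s,n,T,\delta$. If an algorithm makes $T$ queries to a sequential system, its output is $(t_0+T+1)$-blind with probability at least $3/4$.*

The proof is in Appendix A.1. We use the lemma as follows. Suppose every realization of the system lies in $\mathcal S(\kappa,h)$ after a fixed rescaling, and every $(t_0+T+1)$-blind point has $\|c(x)\|>\varepsilon\|c(0)\|$. Averaging over the frames then shows that the complexity exceeds $T$.

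### 4.2 Linear Systems

The linear case is known; see Nemirovsky (1992) and, for randomized algorithms, Dereziński et al. (2026). Lemma 3 gives a short proof, which we include for completeness.

**Proposition 4.** $Q_{\rm prod}(\kappa,0,\varepsilon)\gtrsim\sqrt\kappa\log(1/\varepsilon)$.

*Proof.* Let $T=Q_{\rm prod}(\kappa,0,\varepsilon)$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Take $n=1$ and $s=t_0+T$. Define $(Sx)_0=0$ and $(Sx)_k=U_kx_{k-1}$, and put
$$a=\sum_{k=0}^s\gamma^{s-k}v_{1,k},\qquad b=\sum_{k<t_0}\gamma^{s-k}v_{1,k},\qquad c(x)=x-\gamma Sx-b.$$
This system is sequential. Its singular values lie in $[1-\gamma,1+\gamma]$, so it rescales into $\mathcal S(\kappa,0)$. For large $t_0$ we have $\|b\|/\|a\|\ge0.9\gamma^{T+1}$.

Telescoping gives $\langle a,c(x)\rangle=\langle v_{1,s},x\rangle-\|b\|^2$. If $\|c(x)\|\le\|b\|$, then $\|x\|\le2\|b\|/(1-\gamma)$. If $x$ is also $(s+1)$-blind and $\delta$ is small, then
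$$\frac{\|c(x)\|}{\|c(0)\|}\ge0.9\gamma^{T+1}-\frac{2\delta}{1-\gamma}>\frac34\gamma^{T+1}.$$
Lemma 3 therefore forces $\varepsilon>\frac34\gamma^{T+1}$. The claim follows from $\log(1/\gamma)\lesssim1/\sqrt\kappa$ and $T\ge1$. $\square$

### 4.3 Chains with Delay

The nonlinear constructions use three fixed smooth functions:

- a non-increasing *gate* $\sigma$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$;
- a *bump* $\beta\ge0$, supported in $[-1,1]$, with $\beta(t)=1+t$ for $|t|\le\frac12$;
- a non-decreasing *ramp* $\psi$, equal to $0$ on $(-\infty,1]$, with $\psi'=1$ on $[2,\infty)$.

Thus $\psi(t)\ge t-2$. Directions are hidden by the cancellation
$$-b+\sigma(a)\beta(b)=1\qquad\text{for }|a|,|b|\le\tfrac12.\tag{5}$$
To handle queries of any norm, we let the scale of these functions vary.

**Lemma 5.** *Let $\phi(a,b)$ be one of $\sigma(a)\beta(b)$, $\psi(a)$ and $b$. The function $(a,b,r)\mapsto r\phi(a/r,b/r)$, $r>0$, has gradient of norm $O(1)$ and Hessian of norm $O(1/r)$. Moreover, $r_R(z)=(1+\|z\|^2/R^2)^{1/2}$ satisfies*
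$$r_R(z)\ge\max\{1,\|z\|/R\},\qquad\|\nabla r_R\|\le1/R,\qquad\|\nabla^2r_R\|\le1/(R^2r_R).$$

The next system has one nonlinear equation, which contains a chain of $n$ stages. Each stage discloses a direction in block $0$, but the gate to the following stage reads block $s$. The remaining equations are linear and connect these blocks, so each stage takes $s+1$ queries.

Slowing a chain with a linear operator is an idea from decentralized and min-max optimization (Scaman et al., 2017; Lu and De Sa, 2021; Li et al., 2021). Here we must also keep the Jacobian uniformly conditioned, even far from the solutions of the linear equations.

**Proposition 6.** *There is an absolute constant $C_1$ such that, for all integers $n\ge200$ and $s\ge1$,*
$$Q_{\rm prod}(C_1s^2n,\ C_1n,\ 1/2)\ge ns/200.$$

*Proof.* **Construction of the linear equations:** Put $\theta_0=\theta_s=s^{-1/2}$, and $\theta_k=1$ for $0<k<s$. Define
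$$(Ax)_k=\theta_kx_k-\theta_{k-1}U_kx_{k-1},\qquad1\le k\le s.$$
Then $\|A\|\le2$. Write $p_i=\langle v_{i,0},x\rangle$ and $q_i=\langle v_{i,s},x\rangle$. We need three facts.

(a) Every $w$ has a preimage under $A$ of norm at most $\sqrt2s\|w\|$. Indeed, set $x_0=0$ and solve recursively. This gives $\|\theta_kx_k\|\le\sqrt s\|w\|$ for every $k$.

(b) The vector $z_i=v_{i,0}+v_{i,s}+s^{-1/2}\sum_{0<k<s}v_{i,k}$ satisfies $Az_i=0$ and $\|z_i\|\le\sqrt3$.

(c) We have $\|q-p\|\le s\|Ax\|$, because $W_s^\top x_s-W_0^\top x_0=\sqrt s\sum_kW_k^\top(Ax)_k$.

**Construction of the nonlinear equation:** For $y=(p,q)$ define
$$\Gamma(y)=-\sum_{i=1}^np_i+\sum_{i=2}^n\sigma(q_{i-1})\beta(p_i)+\sum_{i=1}^{n-1}\psi(q_i),\qquad\Phi(y,r)=r\,\Gamma(y/r).$$
At any $y$, let $j$ be the first index below $n$ with $q_j\le1$, or let $j=n$ if there is none. Then $\partial_{p_j}\Gamma=-1$ and $\partial_{q_j}\Gamma\le0$. So at every point there is a $j$ with
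$$(\partial_{p_j}+\partial_{q_j})\Gamma\le-1.\tag{6}$$

The function $\Gamma$ has at most $3n$ terms, and each coordinate occurs in at most two of them. Lemma 5 gives
$$\|\nabla_y\Phi\|\lesssim\sqrt n,\qquad|\partial_r\Phi|\lesssim n,\qquad|D^2\Phi[\dot y,\dot r]|\lesssim\frac{\|\dot y\|^2+n\dot r^2}{r},\tag{7}$$
where $D^2\Phi[\dot y,\dot r]$ is the second derivative in the direction $(\dot y,\dot r)$.

Choose $R\asymp n$ with $R\ge2n$ and $|\partial_r\Phi|\le R/10$. Let $g(x)$ be the solution $\tau$ of
$$\tau=\Phi\big(y(x),\,r_R(x,\tau)\big).\tag{8}$$
The right side is $\frac1{10}$-Lipschitz in $\tau$. So the solution exists and is unique, and $g$ is smooth by the implicit function theorem. Our system is
$$c(x)=\big(g(x),\ s\sqrt n\,Ax\big).$$
Below, $r$ means $r_R(x,g(x))$. At the origin $g=r(n-1)$, so $r^2\le1+r^2/4$. Hence $0<\|c(0)\|\le1.16n$, and this value does not depend on the frames.

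**Derivatives of $g$:** Differentiating (8) along a line with direction $u$ gives
$$(1-\partial_r\Phi\,\partial_\tau r_R)\,\dot g=\langle\nabla\Gamma(y/r),\dot y\rangle+\partial_r\Phi\,\langle\nabla_xr_R,u\rangle.$$
The factor on the left lies in $[0.9,1.1]$, and the last term has absolute value at most $\|u\|/10$. By (7), (6) and (b), at every $x$,
$$\|\nabla g\|\lesssim\sqrt n,\qquad\langle\nabla g,z_j\rangle\le-\tfrac12\quad\text{for some }j.\tag{9}$$

For a unit vector $u$ we get $|\dot r|\le(1+|\dot g|)/R\lesssim n^{-1/2}$. A second differentiation yields
$$0.9|\ddot g|\le|D^2\Phi[\dot y,\dot r]|+|\partial_r\Phi|\frac{1+\dot g^2}{R^2r}\lesssim\frac1r.$$
Since $r\ge\max\{1,|g|/R\}$, we obtain
$$\|\nabla^2g\|\lesssim1,\qquad|g|\,\|\nabla^2g\|\lesssim n.\tag{10}$$

**Conditioning:** We have $\|J\|^2\lesssim s^2n$ and $\nabla^2F=J^\top J+g\nabla^2g$. By (10), we may take $L\lesssim s^2n$ and $M\lesssim1$.

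Consider a target $(a,w)$. By (a), there is a vector $u$ with $s\sqrt nAu=w$ and $\|u\|\le\sqrt{2/n}\,\|w\|$. By (9), $|\langle\nabla g,u\rangle|\lesssim\|w\|$. Adding a multiple of $z_j$ to $u$ gives a preimage of $(a,w)$ under $J$ of norm $O(|a|+\|w\|)$. Thus $J$ has a right inverse of norm $O(1)$, and we may take $\mu\gtrsim1$. The system therefore rescales into $\mathcal S(C_1s^2n,C_1n)$.

**The system is sequential:** Take $t_0=0$ and $\delta=1/(4R)$. If $x$ is $j$-blind, then $|\langle v_l,x\rangle|/r_R(x,\tau)\le1/4$ for all $l\ge j$ and all $\tau$. The same holds with $1/2$ in a neighbourhood of $x$.

If $v_{i,s}$ has index above $j$, the gate and ramp that read $q_i$ are constant in this neighbourhood. If $v_{i,0}$ has index above $j$, then $v_{i-1,s}$ has index at least $j$, and (5) removes the dependence on $p_i$. So near $x$, equation (8) is unchanged when all $v_l$ with $l>j$ are replaced by zero. Hence $v_1,\dots,v_j$ determine $g(x)$ and $\nabla g(x)$. The rest of an answer consists of two products with $A$ and one with $A^\top$, which take $3s$ transports.

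**Residual at blind points:** Let $k=\lfloor n/100\rfloor$ and $T=k(s+1)$. At a $(T+1)$-blind point, $|p_i|,|q_i|\le r/4$ for all $i>k$. Use $\psi(t)\ge t-2$ for $i\le k$, and (5) for $i\ge k+2$. Together with (c) and $r\ge1$, this gives
$$g(x)\ge r(n-3k-2)-\sqrt k\,\|q-p\|\ge0.96n-0.1\|c(x)\|.$$
Hence $\|c(x)\|\ge0.87n>\|c(0)\|/2$. Lemma 3 completes the proof. $\square$

### 4.4 Chains on Many Scales

When $h$ is much larger than $\kappa$, a single equation can force order $\kappa$ queries for each halving of the residual. We use geometrically decreasing stages, as Yue et al. (2023) do for PL functions. We first build a non-negative function $G$ with one zero. Its square root is singular at that zero, so we then modify the square root to obtain a smooth equation whose gradient never vanishes.

**Proposition 7.** *There is an absolute constant $C_2$ such that, for all integers $n\ge1$ and all $0<\eta\le1/2$,*
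$$Q_{\rm Jac}(C_2n,\ C_2n/\eta,\ \eta)\ge0.4\,n\log(1/\eta).$$
*This holds for smooth systems with $m=1$, even if the oracle returns all derivatives of $c$.*

*Proof.* **Construction of $G$:** Let $T=\lfloor n\log(2/(3\eta))\rfloor$ and $a_i=e^{-(i-1)/n}$. Note that $\sum_{i\ge j}a_i^2\le\frac32na_j^2$. Choose $N>T$ so large that
$$\sum_{i=T+1}^Na_i^2\ge0.98\,e^{-2T/n}\bar a^2,\qquad\text{where }\bar a^2=\sum_{i=1}^Na_i^2.\tag{11}$$

Use Section 4.1 with $s=t_0=0$ and $N+1$ hidden vectors. Write $y_i=\langle v_i,x\rangle$, $\bar v=v_{N+1}$ and $\zeta=\langle\bar v,x\rangle$. Let $r=r_R(x)$ with $R=C_0n$. The absolute constant $C_0\ge12$ will be taken large, and the implied constants below do not depend on it. Define
$$x^*=3\sum_{i=1}^Na_iv_i,\qquad B(y,r)=3r\sum_{i=2}^Na_i^2\,\sigma\Big(\frac{y_{i-1}}{a_{i-1}r}\Big)\beta\Big(\frac{y_i}{a_ir}\Big),$$
$$\rho=\|x-x^*\|,\qquad G(x)=\tfrac12\rho^2+B(y,r).$$

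**Upper bounds for $G$:** Call term $i$ of $B$ *live* if $y_{i-1}<a_{i-1}r$ and $|y_i|<a_ir$. All other terms vanish together with their derivatives. Let $b^2=\sum_{i\text{ live}}a_i^2$. Lemma 5 gives
$$0\le B\lesssim rb^2,\qquad\|\nabla_yB\|\lesssim b,\qquad|\partial_rB|\lesssim b^2,\qquad|D^2B[\dot y,\dot r]|\lesssim\frac{\|\dot y\|^2+n\dot r^2}r.\tag{12}$$

We claim that $rb\le2\rho$. If $r\le2$, each live $i$ has $|y_i-3a_i|\ge a_i$, so $b\le\rho$. If $r>2$, then $\|x\|\ge0.86Rr$ and $\|x^*\|\le4\sqrt n$. So $\rho\ge Rr/2$, while $b\le R$. This proves the claim.

With (12) and Lemma 5, it follows that for an absolute constant $C_3\ge1$,
$$\rho\le f:=\sqrt{2G}\le C_3\rho,\qquad\|\nabla G\|\lesssim\rho,\qquad\|\nabla^2G\|\lesssim1.\tag{13}$$

**Lower bounds for $\nabla G$:** Write
$$\nabla G=V+\frac{\partial_rB}{R^2r}\,x,\qquad V=x-x^*+\sum_{i\le N}(\partial_{y_i}B)\,v_i.$$
The second summand of $\nabla G$ has norm $O(b^2/R)=O(\rho/(C_0\sqrt n))$. For large $C_0$ we also have
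$$\langle\nabla G,\bar v\rangle=\theta\zeta\quad\text{for some }\theta\in[\tfrac12,\tfrac32].\tag{14}$$
Let $P$ be the projection onto $\bar v^\perp$. We show that
$$|\zeta|\le\rho/2\quad\Longrightarrow\quad\|P\nabla G\|\gtrsim\rho/\sqrt n.\tag{15}$$
For large $C_0$ it suffices to prove this with $V$ in place of $\nabla G$. The hypothesis gives $\|P(x-x^*)\|\ge\rho/2$, so
$$\rho/2\le\|PV\|+O(b).$$
This is enough if $b=0$. It is also enough if $r>2$, because then $\rho\ge C_0n$ and $b\lesssim\sqrt n$.

In the remaining case, let $j$ be the first index with $y_j<a_jr$. All live terms have $i>j$, so $b\lesssim\sqrt n\,a_j$. The coordinate $y_j$ can enter a live term only through a gate, so $\partial_{y_j}B\le0$. Hence
$$\langle V,v_j\rangle\le y_j-3a_j\le-a_j.$$
Thus $b\lesssim\sqrt n\|PV\|$, which proves (15).

By (13)–(15), away from $x^*$ we have
$$n^{-1/2}\lesssim\|\nabla f\|\lesssim1,\qquad\|\nabla^2f\|\lesssim1/f.\tag{16}$$

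**Removing the singularity:** Put $\eta_0=\eta\bar a/(2C_3)$ and $u=\zeta+\eta_0$. Fix a smooth non-decreasing function $\omega$ that equals $0$ on $(-\infty,2C_3]$ and $1$ on $[3C_3,\infty)$. Define
$$c=\begin{cases}\omega(f/u)\,f-(1-\omega(f/u))\,u,&u>0,\\ f,&u\le0.\end{cases}$$
Near $x^*$ we have $c=-u$. Where $u=0$ we have $f\ge|\zeta|=\eta_0$, so $c=f$ nearby. Thus $c$ is smooth.

On the open set $\{f<2C_3u\}$, the function $c$ is affine with gradient $-\bar v$. Consider a point outside this set. There
$$\nabla c=\alpha_1\nabla f-\alpha_2\bar v.$$
For $u\le0$ the coefficients are $(\alpha_1,\alpha_2)=(1,0)$. For $u>0$, with $t=f/u$, they are
$$\alpha_1=\omega(t)+(t+1)\omega'(t),\qquad\alpha_2=1-\omega(t)+t(t+1)\omega'(t).$$
They are bounded and non-negative, and $\alpha_1+\alpha_2\ge1$. There are two cases.

- If $\zeta\le0$, then $\langle\nabla f,\bar v\rangle\le0$ by (14). So $\|\nabla c\|^2\ge\alpha_1^2\|\nabla f\|^2+\alpha_2^2\gtrsim1/n$.
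- If $\zeta>0$, then $\zeta\le u\le f/(2C_3)\le\rho/2$. By (15), $\alpha_1\lesssim\sqrt n\|P\nabla c\|$. Also $\alpha_2\le\|\nabla c\|+O(\alpha_1)$. So again $\|\nabla c\|^2\gtrsim1/n$.

The function $c$ is homogeneous of degree one in $(f,u)$, and is nonlinear in these variables only where $u\asymp f$. So (16) gives $\|\nabla c\|\lesssim1$ and $\|\nabla^2c\|\lesssim1/f$. At the points under consideration we also have $|c|\le f$ and $\eta_0=u-\zeta\le2f$. On the whole space we may therefore take
$$\mu\gtrsim1/n,\qquad L\lesssim1,\qquad M\lesssim1/\eta_0.\tag{17}$$

**Blind points:** Let $x$ be $j$-blind, with $j\le T+1$. Project $x-x^*$ onto $v_{T+1},\dots,v_N$. By (11) and $e^{-T/n}\ge3\eta/2$,
$$\rho\ge4.4\eta\bar a-\delta\sqrt N(\rho+3\bar a).$$
Also $|\zeta|\le\delta(\rho+3\bar a)$. For sufficiently small $\delta$ these give $\rho\ge4\eta\bar a$ and $u\le\rho/(4C_3)$. Hence $c=f$ near $x$, and $c(x)\ge4\eta\bar a$.

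In particular $c(0)=f(0)\le\sqrt{15}\,\bar a$, and this value does not depend on the frames. By (17), the system rescales into $\mathcal S(C_2n,C_2n/\eta)$. Every $(T+1)$-blind point has $c(x)>\eta\,c(0)$.

Require also $\delta\le a_N/(4R)$. Expand $\frac12\rho^2=\frac12\|x\|^2-3\sum_ia_iy_i+\frac92\bar a^2$. Near a $j$-blind point, (5) shows that for each $i>j$, the term $-3a_iy_i$ and term $i$ of $B$ sum to $3a_i^2r$. So $v_1,\dots,v_j$ determine $c$ near that point, and the system is sequential even when all derivatives are returned.

By Lemma 3, the complexity is at least $T+1\ge n\log(2/(3\eta))\ge0.4\,n\log(1/\eta)$. $\square$

### 4.5 The Minimax Complexity

We can now match Theorem 2 in every regime.

**Theorem 8.** *For all $\kappa\ge2$, $h\in[0,\infty]$ and $0<\varepsilon\le1/2$,*
$$Q_{\rm loss}\asymp Q_{\rm prod}\asymp\sqrt\kappa\log\frac1\varepsilon+\kappa\log\Big(1+\min\Big\{\sqrt{h/\kappa},\,1/\varepsilon\Big\}\Big).$$

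*Proof.* By (2) and Theorem 2, it suffices to bound $Q_{\rm prod}$ below by each summand. Proposition 4 gives the first.

If $h<2\kappa$, the second summand is $O(\sqrt{\kappa h'})$, where $h'=\min\{h,\kappa\}$. When $h'<200C_1$, the first summand dominates it up to a constant. Otherwise apply Proposition 6 with
$$n=\lfloor h'/C_1\rfloor,\qquad s=\big\lfloor\sqrt{\kappa/(C_1n)}\big\rfloor\ge1.$$
This gives $Q_{\rm prod}\gtrsim ns\gtrsim\sqrt{\kappa h'}$.

Now let $h\ge2\kappa$. When $\kappa<C_2$, the first summand again dominates. Otherwise apply Proposition 7 with $n=\lfloor\kappa/C_2\rfloor$ and $\eta=\max\{\varepsilon,\kappa/h\}$. This gives
$$Q_{\rm prod}\ge Q_{\rm Jac}\gtrsim\kappa\log\big(1+\min\{h/\kappa,1/\varepsilon\}\big),\tag{18}$$
and the right side is at least the second summand. $\square$

Setting $h=0$ recovers the rate for linear systems. For $h\ge\kappa/\varepsilon$, the complexity is of order $\kappa\log(1/\varepsilon)$, so gradient descent is optimal. For fixed $\varepsilon$ it is of order $\sqrt{\kappa(1+\min\{h,\kappa\})}$. Thus, as $\kappa$ grows, full acceleration is possible exactly when $h=O(1)$, and gradient descent can be improved in order exactly when $h=o(\kappa)$.

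The full Jacobian helps only when the nonlinearity at the current residual is below $\kappa$.

**Theorem 9.** *Let $\kappa\ge C_2$ and $\Lambda'=\kappa\log(1+\min\{h/\kappa,1/\varepsilon\})$. Then*
$$\Lambda'\lesssim Q_{\rm Jac}\lesssim\Lambda'+\log\log(4/\varepsilon).$$

*Proof.* For $h\ge2\kappa$, the lower bound is (18). For $h<2\kappa$, note that $\Lambda'\le h$. If $h\ge2C_2$, use Proposition 7 with $n=\lfloor h/(2C_2)\rfloor$ and $\eta=1/2$. Otherwise use (2).

The upper bound uses the damped Newton step of Polyak and Tremba (2020). Let $\rho=\|c(x)\|$ and $t=\min\{1,1/(h\rho)\}$. The step $x\mapsto x-tJ^\top(JJ^\top)^{-1}c$ leaves a residual of norm at most $(1-t)\rho+ht^2\rho^2/2$. Take this step when $h\rho\le\kappa$, and a gradient step otherwise.

While $h\rho>1$, halving $\rho$ takes $O(\min\{\kappa,h\rho\})$ queries. By (4), these total $O(\Lambda')$. Afterwards each step replaces $h\rho/2\le1/2$ by at most its square, so $O(\log\log(4/\varepsilon))$ further steps suffice. $\square$

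In particular, the term of order $h$ in the Gauss–Newton bounds cannot be improved. As a by-product, we also obtain the extension to randomized algorithms conjectured by Yue et al. (2023).

**Corollary 10.** *Let $L/\mu\ge\max\{2,C_2\}$ and $\varepsilon\le1/4$. Consider smooth functions with $L$-Lipschitz gradient that satisfy $\|\nabla F\|^2\ge2\mu(F-\inf F)$. In sufficiently high dimension, a randomized algorithm needs $\Omega((L/\mu)\log(1/\varepsilon))$ queries to shrink the initial optimality gap by a factor $\varepsilon$ with probability $1/2$. This holds even if each query returns all derivatives of $F$.*

*Proof.* Apply Proposition 7 with $n=\lfloor L/(C_2\mu)\rfloor$ and $\eta=\sqrt\varepsilon$, and take a multiple of $F=c^2/2$. The function $c$ changes sign, so $\inf F=0$. The PL inequality is (1), and the derivatives of $c$ determine those of $F$. $\square$

## 5 Conclusion

Conditioning of the tangent kernel guarantees linear convergence, but it does not guarantee acceleration. Theorem 8 gives the available gain up to absolute constants. It also shows that, in the worst case, residuals and Jacobian–vector products are no more useful than loss gradients. The hard systems satisfy our conditions on the whole space, so the lower bounds also apply when the conditions are assumed only on a ball around the initial point.

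The lower bounds require high dimension and do not concern a particular architecture. The following questions remain:

- What is the complexity for $h>\kappa$ when the gradient of the loss is not assumed Lipschitz?
- Our nonlinear systems have more parameters than equations. Does the bound for the product oracle persist for invertible residual maps, which occur in hidden convex optimization (Fatkhullin et al., 2024)?
- Is the additive term in Theorem 9 necessary for randomized algorithms when $h\asymp1$?

## A Appendix

### A.1 Proof of Lemma 3

Fix the algorithm's seed. We run the algorithm against a simulator that inspects the frames gradually.

**Construction of the simulator:** The simulator maintains a subspace $Z\subset\mathbb R^D$, initially zero, and a set of revealed pairs $(i,k)$, initially those of $v_1,\dots,v_{t_0}$. Put
$$Z_k=Z+\operatorname{span}\{e_i:(i,k)\text{ is revealed}\}.$$
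Its knowledge of $W_k$ is exactly the restriction of $W_k$ to $Z_k$.

To *absorb* a vector $z$ at block $k$, it does nothing if $z\in W_kZ_k$. Otherwise it takes the normalized component $z'$ of $z$ orthogonal to $W_kZ_k$. It inspects $\xi=W_k^\top z'$, then inspects $W_l\xi$ for every $l$, and adds $\xi$ to $Z$. Afterwards $z\in W_kZ_k$.

In round $t$, let $j=t_0+t$. The simulator takes three steps.

1. It absorbs each block $x_k$ of the query point at block $k$. It also absorbs each vector to be transported, at block $k-1$ for $U_kz$ and at block $k$ for $U_k^\top z$.
2. It reveals $v_j$, if that vector exists.
3. It evaluates the function in the definition of a sequential system, and passes the result to the algorithm.

The transports needed in step 3 are known. Indeed, a vector absorbed at block $k-1$ equals $W_{k-1}(\zeta+a)$, where $\zeta\in Z$ and $a$ is a combination of those $e_i$ for which $(i,k-1)$ has index below $j$. The corresponding pairs $(i,k)$ have index at most $j$, so $W_k(\zeta+a)$ is known. Backward transports involve only earlier pairs.

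The blocks of the output are absorbed as in step 1 of round $T+1$. In total there are at most $K=(T+1)(4s+1)$ absorptions.

**Distribution of the new directions:** Each inspection applies $W_k$ or $W_k^\top$ to a vector determined by the past. Conditioning a uniformly distributed isometry on the image or preimage of a fixed vector leaves a uniformly distributed isometry between the orthogonal complements. By induction, given the past, the frames are independent and uniform subject to their known restrictions.

Hence each new $\xi$ is conditionally uniform on the unit sphere of $Z_k^\perp\subset Z^\perp$. In particular, the vectors $\xi$ are orthonormal. Let $\Pi$ be the projection onto $\operatorname{span}\{e_1,\dots,e_n\}$. Since $\dim Z_k\le K+n$,
$$\mathbb E\sum_\xi\|\Pi\xi\|^2\le\frac{Kn}{D-K-n}.$$
For large $D$, Markov's inequality shows that the sum is at most $\delta^2/4$ with probability at least $3/4$. On this event, $\|\Pi\zeta\|\le\delta\|\zeta\|/2$ for all $\zeta\in Z$ at all times.

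**Agreement with the oracle:** Work on this event. After step 1 of round $t$, write $x_k=W_k(\zeta+a)$, where $\zeta\in Z$ and $a$ is a combination of the $e_i$ with $(i,k)$ revealed. Then
$$\|x_k\|\ge\|(I-\Pi)\zeta\|\ge\|\zeta\|/2.$$
For every unrevealed pair $(i,k)$, it follows that
$$|\langle v_{i,k},x\rangle|=|\langle e_i,\zeta\rangle|\le\delta\|\zeta\|/2\le\delta\|x\|.$$
So the point in round $t$ is $(t_0+t)$-blind, and the simulated answer is the true one. By induction the simulated and true runs coincide, and the output is $(t_0+T+1)$-blind. $\square$

### A.2 Proof of Lemma 5

Put $\bar y=(a,b)/r$ and $H=\nabla^2\phi(\bar y)$. The gradient and Hessian of $r\phi(\bar y)$ are
$$\big(\nabla\phi(\bar y),\ \phi(\bar y)-\langle\bar y,\nabla\phi(\bar y)\rangle\big)\qquad\text{and}\qquad\frac1r\begin{pmatrix}H&-H\bar y\\-\bar y^\top H&\bar y^\top H\bar y\end{pmatrix}.$$
The linear case is immediate. For the ramp, $\psi'$ and $\psi(t)-t\psi'(t)$ are bounded, and $\psi''$ has compact support. For $\sigma\beta$, each occurrence of a coordinate of $\bar y$ is multiplied by a derivative in that coordinate, and $\sigma'$ and $\beta'$ have compact support. This proves the first claim.

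The second follows from
$$\nabla r_R=\frac z{R^2r_R},\qquad\nabla^2r_R=\frac1{R^2r_R}\Big(I-\frac{zz^\top}{R^2r_R^2}\Big).\qquad\square$$

## Bibliography

Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2018). Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization* 28.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.

S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan (2023). Query lower bounds for log-concave sampling. *FOCS*.

L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.

M. Dereziński, E. Epperly and R. Meyer (2026). The matrix-vector complexity of $Ax=b$. Preprint.

I. Fatkhullin, N. He and Y. Hu (2024). Stochastic optimization under hidden convexity. arXiv:2401.00108.

S. Kassing and S. Weissmann (2024). Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. Preprint.

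H. Li, Y. Tian, J. Zhang and A. Jadbabaie (2021). Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*.

F. Liao and A. Kyrillidis (2024). Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. *ALT*.

C. Liu, L. Zhu and M. Belkin (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis* 59.

Y. Lu and C. De Sa (2021). Optimal complexity in decentralized training. *ICML*.

N. Marumo, T. Okuno and A. Takeda (2022). Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. Preprint.

S. Masiha, N. Kiyavash and P. Thiran (2026). Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278.

A. Nemirovsky (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

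Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Y. Nesterov (2007). Modified Gauss–Newton scheme with worst case guarantees for global performance. *Optimization Methods and Software* 22.

W. Ou and X. Wang (2026). Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

S. Oymak and M. Soltanolkotabi (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*.

C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal and Z. Harchaoui (2018). Catalyst for gradient-based nonconvex optimization. *AISTATS*.

B. Polyak and A. Tremba (2020). New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optimization Methods and Software* 35.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

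J.-K. Wang, C.-H. Lin and J. Abernethy (2021). A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. *ICML*.

B. Woodworth and N. Srebro (2017). Lower bound for randomized first order convex optimization. arXiv:1709.03594.

P. Yue, C. Fang and Z. Lin (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*. arXiv:2212.13551.
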